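# An operator view of policy improvement guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which guarantees can be extracted from the improved policy $\mathcal I\mu$ in the operator view of policy gradient methods. Two tests are known to ensure that a candidate $\pi$ is no worse than the current policy $\mu$. The value-based test asks for a nonnegative advantage at every state. The REINFORCE test asks that $\pi$ be at least as close as $\mu$ to $\mathcal I\mu$ in average KL divergence. We prove that there is no third test: if both fail, some MDP with the same improved policy gives $\pi$ an arbitrarily small fraction of the return of $\mu$. We identify the best lower bound computable from the policy gradient, up to a factor independent of the horizon, and give a stronger, nearly optimal bound when time is observed. We then classify the operators $\mu\mapsto f(Q^\mu)\mu$ for which some projection, of any form, fixes the best policy of every class. The function $f$ must be an exponential or a shifted power with exponent at most one. This excludes every polynomial operator strictly between REINFORCE and greedy improvement.

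## 1 Introduction

Many reinforcement learning algorithms must decide whether a new policy is better than the current one before running it. Value-based methods rely on the policy improvement theorem [2], which permits large changes provided that no state is made worse. Policy-based methods rely on lower bounds on the return [3–9], which let gains at some states pay for losses at others but penalize large changes.

Ghosh, Machado and Le Roux [1] described both families by an improvement operator $\mathcal I$ followed by a projection $\mathcal P$ onto the realizable policies. Weighting actions by $Q^k$ gives REINFORCE at $k=1$ and greedy improvement as $k\to\infty$. One would expect the guarantees to interpolate as the operators do, so that a fairly large step is safe whenever it harms only a few states slightly.

We ask what the improved policy can certify, and find that this expectation is wrong. The improved policy of REINFORCE certifies that $\pi$ is no worse than $\mu$ exactly when the policy improvement theorem or the lower bound of [1] already does so.

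The construction behind this converse has three further consequences: (a) it determines, up to a horizon-free factor, the best lower bound on the return given the policy gradient; (b) it shows that a new bound, which switches between the two guarantees partway through the episode, is nearly optimal; (c) it leads to a complete list of the transformations of $Q$ that admit a projection.

## 2 Background

We work with finite MDPs $\mathcal M=\langle\mathcal S,\mathcal A,p,r,d_0,\gamma\rangle$ with $r\ge0$ and a fixed $\gamma\in(0,1)$. Episodes may end: $\sum_{s'}p(s'|s,a)\le1$, and the missing mass is the probability of termination. Policies are stationary and have full support, and $\pi_s=\pi(\cdot|s)$. We write $J(\pi)$ for the expected discounted return, $V^\pi,Q^\pi$ for the value functions, and $d^\pi(s)=\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s)$. All states are reachable and, as in [1], all $Q$-values are positive.

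### 2.1 The improved policy

For a current policy $\mu$, the state-action improvement operator of REINFORCE [1] is

$$
\mathcal I_V\mu(s,a)\propto c(s)\,q_s(a),\qquad c(s)=\frac{d^\mu(s)V^\mu(s)}{J(\mu)},\qquad q_s(a)=\frac{\mu_s(a)Q^\mu(s,a)}{V^\mu(s)} .
$$

For a candidate $\pi$, let $\xi(s,a)=\log\frac{\pi_s(a)}{\mu_s(a)}$ and $\delta=\max|\xi|$, and define

$$
\lambda(s)=\sum_a q_s(a)e^{\xi(s,a)}=\frac{\sum_a\pi_s(a)Q^\mu(s,a)}{V^\mu(s)},\qquad m(s)=\sum_a q_s(a)\xi(s,a),
$$

$$
G=\sum_s c(s)m(s)=\sum_s c(s)\big[KL(q_s\|\mu_s)-KL(q_s\|\pi_s)\big].
$$

### 2.2 Two known guarantees

Each of the following conditions can be checked from $\mu$, $\pi$ and $\mathcal I_V\mu$, and each implies $J(\pi)\ge J(\mu)$.

- **(V)** $\lambda(s)\ge1$ for every state $s$.
- **(R)** $G\ge0$.

The first is the policy improvement theorem [2]. The second follows from the bound $J(\pi)\ge(1+G)J(\mu)$ of [1, Proposition 6], or from its expectation-maximization (EM) form $J(\pi)\ge e^GJ(\mu)$ [4, 5].

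## 3 What the improved policy of REINFORCE guarantees

To ask whether other guarantees exist, we must say which MDPs the improved policy cannot distinguish. *Splitting* a state means replacing it by identical copies, one of which is drawn with fixed probabilities at each visit. This changes no value or return, and no average or maximum over states.

Let $\mathcal M'$ have the same actions and discount as $\mathcal M$, and let $\phi:\mathcal S'\to\mathcal S$. Policies act in $\mathcal M'$ through $\phi$, and primes denote quantities computed in $\mathcal M'$. We say that $\mathcal M'$ **matches** $\mathcal M$ if, for some $N>0$,

$$
q'_{s'}=q_{\phi(s')}\ \text{ for all }s',\qquad \sum_{s':\,\phi(s')=s}c'(s')=N\,c(s)\ \text{ for all }s.
$$

After splitting the states of $\mathcal M$, the two MDPs then have the same $\mathcal I_V\mu$. The match is **exact** if also $N=1$ and $J'(\mu)=J(\mu)$. In that case they have the same $d^\mu Q^\mu$, and so the same policy gradient at $\mu$ in every parameterization.

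### 3.1 There is no third guarantee

**Proposition 1.** *We have $J'(\pi)\ge J'(\mu)$ in every MDP matching $\mathcal M$ if and only if (V) or (R) holds. If both fail, the infimum of $J'(\pi)/J'(\mu)$ over matching MDPs is zero.*

All proofs are in the Appendix.

The statement applies to every triple $(\mathcal M,\mu,\pi)$. For example, let $\mu_s=(0.5,0.5)$ and $\pi_s=(0.8,0.2)$ everywhere. Suppose $q_s=(0.6,0.4)$ on states carrying $99.9\%$ of $\mathcal I_V\mu$, and $q_s=(0.499,0.501)$ elsewhere. One step of $\pi$ gains $12\%$ on the first group and loses $0.12\%$ on the second. Yet $G<0$, so these numbers are compatible with $\pi$ losing almost all of the return.

The reason is as follows. When $G<0$, the likelihood ratio of $\pi$ to $\mu$ decays along typical rewarding trajectories of $\mu$. Any gain must come from trajectories that are rare under $\mu$. The few states where (V) fails can all be placed at the end of those trajectories, where they cancel the gain.

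### 3.2 The best lower bound given the policy gradient

An exact match also fixes the size of the gradient, so we can ask how much return is guaranteed.

**Proposition 2.** *Let $B=\max\{e^G,1\}$ if (V) holds, and $B=e^G$ otherwise. Then*

$$
B\ \le\ \inf\frac{J'(\pi)}{J(\mu)}\ \le\ e^{\delta^2/2}B,
$$

*where the infimum is over MDPs matching $\mathcal M$ exactly.*

While $G$ can grow linearly with the horizon, the factor $e^{\delta^2/2}$ does not grow at all. If all probability ratios lie in $[0.8,1.2]$, no bound based on $J(\mu)$ and the policy gradient can exceed $BJ(\mu)$ by more than $2.6\%$.

### 3.3 A stronger bound when time is observed

More can be certified if we know when each state occurs. Call $\mathcal M$ *layered* if $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, episodes start in $\mathcal S_1$, each transition enters the next layer or terminates, and rewards vanish outside $\mathcal S_H$. Then $c$ sums to one on each layer. Let $s_t^*$ minimize $\lambda$ on $\mathcal S_t$, and set

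$$
m_t=\sum_{s\in\mathcal S_t}c(s)m(s),\qquad \ell_t=\log\lambda(s_t^*),\qquad c_*=\min_t c(s_t^*),
$$

$$
\Gamma=\max_{0\le u\le H}\Big(\sum_{t\le u}m_t+\sum_{t>u}\ell_t\Big).
$$

**Proposition 3.** *Let $\mathcal M$ be layered.*

*(a) We have $J(\pi)\ge e^{\Gamma}J(\mu)$.*

*(b) Some layered MDP matches $\mathcal M$ exactly, layer by layer, and satisfies*

$$
\log\frac{J'(\pi)}{J(\mu)}\le\Gamma+3\delta+\delta\sqrt{2H\log(2H/c_*)} .
$$

*(c) Suppose $Q^\mu(s,a)\le\gamma V^\mu(s')$ for all $t<H$, $s\in\mathcal S_t$, $s'\in\mathcal S_{t+1}$ and $a$. Then the MDP in (b) can be chosen to have, after splitting, the same $d^\mu$, $Q^\mu$ and $r$ as $\mathcal M$.*

Taking $u=H$ gives the EM bound, and $u=0$ gives a multiplicative policy improvement theorem. An intermediate $u$ beats both by a factor exponential in $H$ when $m_t-\ell_t$ is a positive constant in the first half and a negative constant in the second. For fixed $\delta$ and $c_*$, part (b) shows that $\Gamma/H$ is asymptotically the best possible rate.

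Any layered MDP meets the condition in (c) once a large enough probability of failure, the same for all states and actions, is added at each step. On such problems, (b) also limits every bound computed from the occupancies, action values and rewards, including the trust-region bounds of [3, 7, 8].

## 4 Other improvement operators and their projections

We now turn to greedier operators, and ask whether a suitable projection can make them safe. Let $f:(0,\infty)\to(0,\infty)$ be continuous and strictly increasing. Let $w(\mu_s,Q_s)>0$ be a continuous state weight, where $Q_s=Q^\mu(s,\cdot)$. Define $\nu=\mathcal I_{f,w}\mu$ by

$$
\nu(s)\propto d^\mu(s)\,w(\mu_s,Q_s),\qquad \nu_s(a)\propto\mu_s(a)\,f\big(Q^\mu(s,a)\big).
$$

REINFORCE has $f(x)=x$ and $w=V^\mu(s)$.

A **projection** is any rule that assigns a policy $\mathcal P_\Pi\nu\in\Pi$ to each state-action distribution $\nu$ and compact policy class $\Pi$, over any finite state and action sets. It may depend on $f$, $w$ and $\gamma$, and need not minimize a divergence. It has no other access to the MDP or to $\mu$. Following the two requirements in [1, Section 3], we call a projection

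- **consistent** if, in every MDP, $\mathcal P_\Pi\mathcal I\pi^*=\pi^*$ whenever $\pi^*$ is the unique maximizer of $J$ on $\Pi$;
- **monotone** if, in every MDP, $J(\mathcal P_\Pi\mathcal I\mu)\ge J(\mu)$ for all $\mu\in\Pi$.

A monotone projection is consistent.

### 4.1 Which transformations can be projected

**Proposition 4.** *The following are equivalent.*

1. *For some $w$, the operator $\mathcal I_{f,w}$ has a projection that is monotone on all classes.*
2. *For some $w$, it has a projection that is consistent on all classes of two policies.*
3. *Up to a positive factor, $f(x)=(x+b)^k$ with $b\ge0$ and $0<k\le1$, or $f(x)=e^{\beta x}$ with $\beta>0$.*

**Among the powers of $Q$, REINFORCE is therefore the greediest that can be projected.** One-step problems already force $f$ to be an exponential or a shifted power. For a power they also force the weight to have the form

$$
w(\mu_s,Q_s)=(V^\mu(s)+b)\,h(\mu_s,\nu_s)\quad\text{whenever $Q_s$ is not constant},\tag{1}
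$$

for some positive function $h$. The next two propositions settle the remaining cases.

#### 4.1.1 Polynomial operators

Call a policy *blind* if it uses the same action distribution at every state, as in the experiments of [1].

**Proposition 5.** *Let $f(x)=(x+b)^k$ with $k>1$ and $b\ge0$, let $w$ satisfy (1), and let $0<\epsilon<1$. There are MDPs $\mathcal M,\mathcal M'$ with the same states and two actions, and blind policies with $\mu(1)>\frac12>\mu'(1)$, such that:*

- *$\mathcal I_{f,w}\mu$ in $\mathcal M$ equals $\mathcal I_{f,w}\mu'$ in $\mathcal M'$;*
- *every blind $z$ with $z(1)\le\frac12$ has $J(z)\le\epsilon J(\mu)$;*
- *every blind $z$ with $z(1)\ge\frac12$ has $J'(z)\le\epsilon J'(\mu')$.*

A projection onto blind policies receives the same input in the two MDPs, so it loses almost all of the return in one of them.

Proposition 8 of [1] states that the optimal policy is fixed when $f(x)=x^{1/\alpha}$, $0<\alpha<1$, is paired with a weighted $\alpha$-divergence. That pair fits our definition with $w=\sum_a\mu_s(a)Q^\mu(s,a)^{1/\alpha}$, and the argument given there concerns a first-order condition. Proposition 4 shows that the fixed-point property fails for general, non-convex classes, and that no other divergence or weight restores it.

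#### 4.1.2 Concave powers and exponentials

**Proposition 6.** *In each case below, every $\pi$ with $L_\nu(\pi)\le L_\nu(\mu)$ satisfies $J(\pi)\ge J(\mu)$. Hence minimizing $L_\nu$ over $\Pi$ is a monotone projection.*

*(a) For $f(x)=(x+b)^{1/\alpha}$ with $\alpha\ge1$ and $b\ge0$, take $w=\big(\sum_a\mu_s(a)f(Q^\mu(s,a))\big)^{\alpha}$ and*

$$
L_\nu(\pi)=\sum_s\nu(s)\sum_a\nu_s(a)^\alpha\pi_s(a)^{1-\alpha}\quad(\alpha>1),\qquad L_\nu(\pi)=\sum_s\nu(s)KL(\nu_s\|\pi_s)\quad(\alpha=1).
$$

*(b) For $f(x)=e^{\beta x}$, let $C=\gamma/(1-\gamma)$, and take $w=e^{-C\,KL(\mu_s\|\nu_s)}$ and*

$$
L_\nu(\pi)=\sum_s\nu(s)\,e^{C\,KL(\pi_s\|\nu_s)} .
$$

### 4.2 The operators of PPO and MPO

The weight in Proposition 6(b) cannot be dropped. In [1], MPO [11] is represented by $\nu(s)\propto d^\mu(s)$ and $\nu_s\propto\mu_se^{\beta Q_s}$. PPO [10] is represented by the same state distribution and $\nu_s\propto e^{\beta Q_s}$.

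**Proposition 7.** *For every $\beta>0$ and $\gamma\in(0,1)$, neither operator has a consistent projection, even on MDPs with three states and two actions.*

The implemented algorithms consult the old policy again while fitting, through clipping or a trust region, and so fall outside our definition. Proposition 7 shows that the choice of divergence alone cannot supply the guarantee. One needs extra information, a state weight, or a restriction on the rewards or the class.

## 5 Related Work

Condition (V) is due to Howard [2]. Condition (R) comes from the EM approach to policy search [4–6] and takes its operator form in [1]. Trust-region bounds [3, 7, 8], including recent versions for language models [12], add a uniform bound on advantages or rewards. These works give sufficient conditions for improvement, whereas Proposition 1 gives a necessary and sufficient one for each instance. The results do not conflict: in our MDPs, $J(\mu)$ can be tiny compared with the largest reward, which makes trust-region bounds vacuous.

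The closest work on projections is by Vaswani et al. [9]. They prove monotone improvement for arbitrary parameterizations with the affine operator, and with the exponential operator at a step size limited by the reward range and discount. The case $\alpha=1$ of Proposition 6(a) is known from [1, 9]. Chan et al. [13] compare the two directions of the KL divergence and show that reducing the forward one need not improve the policy. Our negative results cover all projections at once.

Without function approximation, Štrupl et al. [14] prove convergence of reward-weighted regression, and Russo [15] identifies the trust-region problem solved by conditioning on success. Oren et al. [16] study optimal improvement on a restricted set of states and under evaluation error. Deshmukh et al. [17] optimize objectives that couple consecutive decisions, which use information absent from $\mathcal I_V\mu$.

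Several of our tools are classical. Lemma 2 inverts a Doob $h$-transform. The functional equation in Appendix D is of the kind that characterizes homogeneous means [18], and the argument with two MDPs parallels the weak axiom of revealed preference [19]. Inequalities between occupancy and policy divergences, as used in Appendix F, appear in regularized dynamic programming [20].

## 6 Conclusion

We showed that the improved policy of REINFORCE supports exactly two improvement guarantees, the value-based one and the EM one. Observing time allows them to be used one after the other, and little more. Among operators $f(Q)\mu$, only concave shifted powers and exponentials can be paired with a projection that respects the best policy of every class.

Our constructions may use many states and rare rewards, and Proposition 4 fixes $f$ independently of the reward range. We have not determined the optimal bound given $d^\mu$ and $Q^\mu$ outside the setting of Proposition 3(c), nor the classification when $f$ is tuned to a known reward range.

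## Broader Impact

These results are mathematical. They may help practitioners recognize when a reassuring surrogate value does not establish that an update is safe.

---

## Appendix A. From random walks to MDPs

We use the following standard facts.

- **Performance difference** [3]: $J(\pi)-J(\mu)=\sum_sd^\pi(s)\langle\pi_s-\mu_s,Q^\mu(s,\cdot)\rangle$. In particular, (V) implies $J(\pi)\ge J(\mu)$.
- **Hoeffding's lemma** [21]: if $Y$ lies in an interval of length $2\delta$, then $\mathbb Ee^Y\le e^{\mathbb EY+\delta^2/2}$.
- **Hoeffding's maximal inequality** [21]: for $n$ independent such variables, the probability that some centered partial sum exceeds $L>0$ is at most $e^{-L^2/(2n\delta^2)}$.
- **Wald's identity**: for bounded i.i.d. $Y_t$ and a stopping time $T$ of finite mean, $\mathbb E\sum_{t\le T}Y_t=\mathbb ET\,\mathbb EY_1$.
- **Shifting**: adding $b\big(1-\gamma\sum_{s'}p(s'|s,a)\big)$ to $r(s,a)$ adds $b$ to all values of all policies, by the Bellman equation.

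**Lemma 1** (the EM bound [4, 5]). *We have $J(\pi)\ge e^GJ(\mu)$.*

*Proof.* Give each prefix $\omega=(s_0,a_0,\dots,s_t,a_t)$ the probability $\gamma^t\Pr_\mu(\omega)r(s_t,a_t)/J(\mu)$. Under this law, $J(\pi)/J(\mu)=\mathbb E\exp\sum_{j\le t}\xi(s_j,a_j)$. The expected number of occurrences of $(s,a)$ is $d^\mu(s)\mu_s(a)Q^\mu(s,a)/J(\mu)=c(s)q_s(a)$. Jensen's inequality gives the claim. ∎

Now take a finite set of *labels* $x$, each with full-support action distributions $\mu_x$ and $q_x$. A **schedule** is a random sequence $x_1,a_1,\dots,x_T,a_T$ of bounded length $T\ge1$. Given the past and $x_t$, the action $a_t$ has law $q_{x_t}$. The labels and the decisions to stop are arbitrary randomized functions of the past.

**Lemma 2.** *For every schedule there is an MDP with labelled states such that, under $\mu$:*

1. *a state $s$ with label $x$ has $q_s=q_x$;*
2. *the sum of $c(s)$ over states with label $x$ is the expected number of uses of $x$;*
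3. *every policy $\pi$ depending only on the label satisfies*

$$
\frac{J(\pi)}{J(\mu)}=\mathbb E\prod_{t\le T}\frac{\pi_{x_t}(a_t)}{\mu_{x_t}(a_t)} .
$$

*If the schedule has a positive probability of stopping after every action, all rewards are positive.*

*Proof.* The states are the histories $s=(x_1,a_1,\dots,x_t)$ of probability $P(s)>0$, labelled by $x_t$. Write $\mu_s,q_s$ for the distributions of that label. Let $K(s'|s,a)$ and $K(\bot|s,a)$ be the conditional probabilities of continuing to $s'$ and of stopping.

Choose $v(s)>0$ so that $v(s,a):=v(s)q_s(a)/\mu_s(a)$ is at most $\gamma v(s')$ for every successor $s'$. This holds if $v$ grows fast enough with $t$. Define

$$
p(s'|s,a)=K(s'|s,a)\frac{v(s,a)}{\gamma v(s')},\qquad r(s,a)=K(\bot|s,a)\,v(s,a).
$$

Put $d_0(s)=jP(s)/v(s)$ on histories of length one, where $j$ normalizes. The rows of $p$ sum to at most one, and the Bellman equation becomes

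$$
\frac{V^\pi(s)}{v(s)}=\sum_aq_s(a)\frac{\pi_s(a)}{\mu_s(a)}\Big[K(\bot|s,a)+\sum_{s'}K(s'|s,a)\frac{V^\pi(s')}{v(s')}\Big].
$$

Backward induction gives $V^\mu(s)=v(s)$, $Q^\mu(s,a)=v(s,a)$ and $J(\mu)=j$, together with claims 1 and 3. For a successor $s'$ of $(s,a)$,

$$
d^\mu(s')v(s')=d^\mu(s)v(s)\,q_s(a)K(s'|s,a).
$$

Forward induction gives $c(s)=P(s)$, which is claim 2. The last assertion follows from the formula for $r$. ∎

## Appendix B. Proofs of Propositions 1 and 2

Use the states of $\mathcal M$ as labels, and write $X_t=\sum_{j\le t}\xi(x_j,a_j)$. In the next lemma $c$ is an arbitrary vector, and $G$ and $B$ are computed from it.

**Lemma 3.** *Let $c>0$ and $D=\sum_sc(s)\ge1$. Over schedules with expected label counts $c$, we have $\inf\mathbb Ee^{X_T}\le e^{\delta^2/2}B$.*

*Proof.* If $D=1$, take a single step with label drawn from $c$ and apply Hoeffding's lemma. Assume $D>1$.

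**Case 1: (V) holds and $G\le0$, so $B=1$.** Draw labels i.i.d. from $c/D$, and let $\tau=\min\{t\ge1:X_t>0\}$. Then $\mathbb E\tau=\infty$, since otherwise Wald's identity would give $0<\mathbb EX_\tau=\mathbb E\tau\cdot G/D\le0$.

For large $n$, take $T=\tau\wedge n$ with probability $\epsilon_n=(D-1)/(\mathbb E[\tau\wedge n]-1)$, and $T=1$ otherwise, using an independent coin. Then $\mathbb ET=D$, so the expected counts are $c$ by Wald's identity. Since $X_{\tau\wedge n}\le\delta$,

$$
\mathbb Ee^{X_T}\le e^{G/D+\delta^2/2}+\epsilon_ne^\delta .
$$

As $\epsilon_n\to0$, the claim follows.

**Case 2: (V) fails or $G>0$, so $B=e^G$.** The function $m$ is not identically zero, because $\lambda(s)<1$ implies $m(s)<0$ by Jensen's inequality. We can therefore choose $\tilde c$ arbitrarily close to $c$, with $0<\tilde c<c$ in every coordinate, such that

$$
\tilde D=\sum_s\tilde c(s)>\max\{1,D-1\},\qquad \tilde G=\sum_s\tilde c(s)m(s)\ne0,
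$$

and $\tilde G>0$ if $G>0$. Draw labels i.i.d. from $\tilde c/\tilde D$. The walk $Y_t=\operatorname{sign}(\tilde G)X_t$ has positive drift.

*Stopping at a level.* For $y\ge-\delta$, let $\tau_y$ and $\tau_y^+$ be the first times $t\ge1$ with $Y_t\ge y$ and $Y_t>y$, respectively. Both have exponential tails by Hoeffding's inequality. At either time, $Y$ lies in $[y,y+2\delta]$.

The function $y\mapsto\mathbb E\tau_y$ is nondecreasing, equals $1$ at $-\delta$, and tends to infinity. By dominated convergence it is left-continuous, with right limit $\mathbb E\tau_y^+$. Hence some $y$ satisfies $\mathbb E\tau_y\le\tilde D\le\mathbb E\tau_y^+$. Mixing these two times with an independent coin gives a stopping time $\tau$ of mean $\tilde D$.

By Wald's identity, its expected counts are $\tilde c$ and $\mathbb EX_\tau=\tilde G$. Hoeffding's lemma gives

$$
\mathbb Ee^{X_\tau}\le e^{\tilde G+\delta^2/2}.
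$$

*Bounding the length.* We modify the process on the event $\{\tau>n\}$.

- If (V) holds, stop at time $n$. Here $\tilde G>0$, so $X_n\le y$ on this event. Its contribution to $\mathbb Ee^{X_T}$ is at most $e^y\Pr(\tau>n)\to0$.
- If (V) fails, pick $s^*$ with $\lambda(s^*)<1$. After time $n$, use the label $s^*$ for $n^2$ steps and stop. The contribution is at most $e^{n\delta}\lambda(s^*)^{n^2}\to0$. The added expected count is $n^2\Pr(\tau>n)\to0$.

In both cases we obtain schedules whose counts tend to $\tilde c$ and for which $\limsup_n\mathbb Ee^{X_T}\le e^{\tilde G+\delta^2/2}$.

*Correcting the counts.* For large $n$, the deficits between $c$ and the counts are positive, with sum $\eta<1$. Independently of the past, append one step with label $s$ with probability equal to the deficit at $s$, and append nothing otherwise. The counts are now exactly $c$, and $\mathbb Ee^{X_T}$ has been multiplied by at most $1+\eta e^\delta$. Let $n\to\infty$ and then $\tilde c\to c$. ∎

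**Proof of Proposition 2.** An exact match has the same $G$ and the same set of values $\lambda(s)$. The lower bound follows from Lemma 1 and the policy improvement theorem.

For the upper bound, $d^\mu\ge d_0$ gives $\sum_sc(s)\ge1$. Apply Lemmas 3 and 2, let $\phi$ be the label, and rescale the rewards so that $J'(\mu)=J(\mu)$. ∎

**Proof of Proposition 1.** A matching MDP inherits (V) and has $G'=NG$, so either condition is sufficient. If both fail, apply Lemmas 3 and 2 to the vector $Nc$ with $N\ge1$. This gives matching MDPs with $J'(\pi)/J'(\mu)\le2e^{NG+\delta^2/2}$, which tends to zero as $N\to\infty$. ∎

## Appendix C. Proof of Proposition 3

**(a)** Let $\pi^u$ follow $\pi$ in the first $u$ layers and $\mu$ afterwards. Lemma 1 gives $J(\pi^u)\ge J(\mu)\exp\sum_{t\le u}m_t$. Since rewards occur only in the last layer,

$$
J(\pi^t)=\sum_{s\in\mathcal S_t}d^\pi(s)\lambda(s)V^\mu(s)\ge e^{\ell_t}\sum_{s\in\mathcal S_t}d^\pi(s)V^\mu(s)=e^{\ell_t}J(\pi^{t-1}).
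$$

Apply this for $t=u+1,\dots,H$, and maximize over $u$.

**(b)** If $\delta=0$, take $\mathcal M'=\mathcal M$. Otherwise let $\eta=c_*/(2H)$ and $L=\delta\sqrt{2H\log(1/\eta)}$. We construct a schedule of length $H$ that may raise an alarm.

Suppose the first $t-1$ steps are defined, and the probability $\eta_t$ of an alarm during them is at most $\eta$. If the alarm has been raised, use the label $s_t^*$ at step $t$. Otherwise draw the label independently from

$$
\tilde c_t=\frac{c|_{\mathcal S_t}-\eta_t\mathbf 1_{s_t^*}}{1-\eta_t},
$$

which is a probability vector because $\eta_t<c_*$. The label at step $t$ then has law exactly $c|_{\mathcal S_t}$.

Let $\tilde m_t=\sum_s\tilde c_t(s)m(s)$. Raise the alarm the first time that $X_t-\sum_{j\le t}\tilde m_j>L$. Until the alarm, the increments agree with an independent sequence having means $\tilde m_j$. The maximal inequality therefore gives $\eta_{t+1}\le\eta$, which completes the induction.

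Since $m_t=(1-\eta_t)\tilde m_t+\eta_tm(s_t^*)$, we have $|\tilde m_t-m_t|\le2\delta\eta\le\delta/H$. Let $U$ be the alarm time, or $H$ if there is none. A centered increment is at most $2\delta$, so

$$
X_U\le\sum_{t\le U}m_t+L+3\delta .
$$

Consequently,

$$
\mathbb E\big[e^{X_H}\,\big|\,\text{history up to }U\big]=\exp\Big(X_U+\sum_{t>U}\ell_t\Big)\le e^{\Gamma+L+3\delta}.
$$

Lemma 2 turns the schedule into a layered MDP, and rescaling its rewards makes the match exact.

**(c)** The hypothesis allows $v=V^\mu\circ\phi$ in Lemma 2. The $Q$-values then agree with those of $\mathcal M$. So do the rewards, which equal $Q$ in the last layer and vanish elsewhere. Also,

$$
\frac1j=\sum_{s\in\mathcal S_1}\frac{c(s)}{V^\mu(s)}=\frac1{J(\mu)},
$$

so no rescaling is needed. Finally, $d^\mu=J(\mu)c/V^\mu$ shows that the occupancies agree after summing over each fiber of $\phi$. ∎

## Appendix D. Constraints from one-step problems

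**Lemma 4.** *Suppose $\mathcal I_{f,w}$ has a projection that is consistent on two-policy classes. Let $\mu$ be an action distribution, and let $Q,Q'$ be positive vectors with $f(Q')$ proportional to $f(Q)$. Then $Q/w(\mu,Q)-Q'/w(\mu,Q')$ is a constant vector.*

*Proof.* Otherwise, some $\zeta$ with $\sum_a\zeta_a=0$ has negative inner product with this difference. Consider two states, both of which end the episode. Let $\Pi$ contain $(\mu,\mu)$ and $\pi=(\pi_1,\pi_2)=(\mu+\epsilon\zeta,\mu-\epsilon\zeta)$, for small $\epsilon>0$.

Let $\mathcal M$ have reward vectors $(Q,Q')$ and $d_0\propto(1/w(\mu,Q),1/w(\mu,Q'))$. The choice of $\zeta$ gives $J(\pi)<J(\mu)$.

Let $\mathcal M'$ have reward vectors, defined coordinatewise,

$$
R_1=f^{-1}\big(f(Q')\mu/\pi_1\big),\qquad R_2=f^{-1}\big(f(Q)\mu/\pi_2\big),
$$

and $d_0'(i)\propto1/w(\pi_i,R_i)$. These exist for small $\epsilon$ because the range of $f$ is open. The difference $J'(\pi)-J'(\mu)$ has the sign of

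$$
\big\langle\zeta,\ R_1/w(\pi_1,R_1)-R_2/w(\pi_2,R_2)\big\rangle .
$$

As $\epsilon\to0$, we have $(R_1,R_2)\to(Q',Q)$, so this is positive for small $\epsilon$.

The improved policies $\mathcal I\mu$ in $\mathcal M$ and $\mathcal I\pi$ in $\mathcal M'$ coincide. Both give each state mass $\frac12$ and action law proportional to $\mu f(Q)$. A consistent projection would have to map this one distribution to both $\mu$ and $\pi$. ∎

**Lemma 5.** *Under the same hypothesis, either $f\propto e^{\beta x}$ with $\beta>0$, or $f\propto(x+b)^k$ with $k>0$, $b\ge0$ and $w$ of the form (1).*

*Proof.* The function $g=f^{-1}\circ\exp$ is an increasing bijection from an open interval $I$ onto $(0,\infty)$. Fix $\sigma$, and apply Lemma 4 with three actions to $Q_i=g(y_i)$ and $Q_i'=g(y_i+\sigma)$. It shows that $Q'$ is a positive affine function of $Q$. Hence

$$
\frac{g(y'+\sigma)-g(y+\sigma)}{g(y')-g(y)}
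$$

has the same value for any two pairs sharing a point. It therefore has one value $A(\sigma)>0$ for all distinct $y,y'\in I\cap(I-\sigma)$.

Being monotone, $g$ is differentiable somewhere. The last identity makes it differentiable everywhere, with $g'(y+\sigma)=A(\sigma)g'(y)$. As $g$ is not constant, $g'>0$. The measurable function $\log g'$ satisfies Jensen's midpoint equation, so it is affine: $g'(y)=\kappa e^{\alpha y}$ with $\kappa>0$.

If $\alpha=0$, then $f$ is an exponential. Otherwise $g(y)=(\kappa/\alpha)e^{\alpha y}-b$ for some $b$. Since $g$ is unbounded above, $\alpha>0$. Since $\inf g=0$, we have $b\ge0$. Thus $f\propto(x+b)^{1/\alpha}$.

In this case, $\mu_s$ and $\nu_s$ determine $Q_s+b$ up to a positive factor. If $Q'+b=t(Q+b)$ and $Q$ is not constant, Lemma 4 gives $w(\mu,Q')=t\,w(\mu,Q)$. So $w/(V+b)$ depends only on $(\mu_s,\nu_s)$, which is (1). ∎

## Appendix E. Operators without a projection

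The *mirror image* of a two-action MDP or policy is obtained by exchanging the actions.

**Lemma 6.** *Let $\mu$ be blind and $\nu=\mathcal I_{f,w}\mu$. Suppose that the law of $\nu_s$, for $s\sim\nu$, is invariant under exchanging the actions. Then $\mathcal M$ and its mirror image can be split so that they have the same states, and the improved policies of $\mu$ and of its mirror image coincide.*

*Proof.* Let $\nu'$ be the improved policy in the mirror image. By assumption, $\nu$ and $\nu'$ give the same mass $W(x)$ to the states with any given action law $x$. Use as new states the pairs $(s,s')$ with $\nu_s=\nu'_{s'}=x$. Split $s$ with probabilities $\nu'(s')/W(x)$ in the first MDP, and split $s'$ with probabilities $\nu(s)/W(x)$ in the second. Both improved policies give $(s,s')$ mass $\nu(s)\nu'(s')/W(x)$ and action law $x$. ∎

### E.1 Proof of Proposition 5

*Labels.* Let $\mu=(\rho,1-\rho)$ with $\frac12<\rho<\rho_+<1$. Define three labels by

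$$
\nu^0=(\tfrac12,\tfrac12),\qquad\nu^+=(\rho_+,1-\rho_+),\qquad\nu^-=(1-\rho_+,\rho_+),\qquad q_x\propto(\nu^x)^{1/k}\mu^{1-1/k}.
$$

Consider the decreasing function

$$
F(y)=y\log\frac1{2\rho}+(1-y)\log\frac1{2(1-\rho)} .
$$

Because $k>1$, we have $q_0(1)>\frac12$ and $q_0(2)\le((1-\rho)/\rho)^{1-1/k}$. It follows that $F(q_0(1))\to-\log2$ as $\rho\to1$. Fix $\rho$ and $\theta\in(\frac12,q_0(1))$ with $F(\theta)<0$, and then fix $\rho_+$.

Since $q_+(1)>\rho$, the quantity $\sum_aq_+(a)z(a)/\mu(a)$ is strictly increasing in $z(1)$. It equals one at $z=\mu$. It is therefore at most some $\lambda_+<1$ whenever $z(1)\le\frac12$.

*The schedule.* Use label $0$ for $n$ steps. Stop if action 1 has frequency at least $\theta$. Otherwise use label $+$ for $n^2$ further steps and stop.

Let $z(1)\le\frac12$. If the frequency is $y\ge\theta$, then $z(1)^yz(2)^{1-y}\le\sqrt{z(1)z(2)}\le\frac12$. The likelihood ratio is then at most $e^{nF(y)}\le e^{nF(\theta)}$. Hence, uniformly in such $z$,

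$$
\mathbb E\prod_t\frac{z(a_t)}{\mu(a_t)}\le e^{nF(\theta)}+(1-\rho)^{-n}\lambda_+^{n^2}\longrightarrow0.\tag{2}
$$

By Hoeffding's inequality, the expected count $c_+$ of label $+$ is at most $n^2e^{-2n(q_0(1)-\theta)^2}$, which also tends to zero.

Add a small positive probability of stopping after every action. For fixed $n$, the expectation in (2) is continuous in this probability, uniformly in $z$, and $c_+$ can only decrease. So both can still be made arbitrarily small, with $c_+>0$.

Let $h_\pm=h(\mu,\nu^\pm)$. With probability $\eta$, replace the whole schedule by a single step with label $-$, where

$$
\eta\,h_-=(1-\eta)\,c_+h_+ .\tag{3}
$$

This adds at most $\eta/(1-\rho)$ to (2), and $\eta\to0$ with $c_+$. We can thus make the expectation at most $\epsilon$ for all $z(1)\le\frac12$.

*The MDPs.* Lemma 2 gives an MDP with positive rewards, whose quantities we mark with tildes. Scale its rewards until they all exceed $b$, then shift all values down by $b$. The resulting MDP $\mathcal M$ has positive rewards, and

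$$
J(z)=\tilde J(z)-b\le\epsilon\tilde J(\mu)-b\le\epsilon J(\mu)\qquad\text{for }z(1)\le\tfrac12 .
$$

At a state with label $x$, the vector $Q_s+b$ is proportional to $q_x/\mu$ and is not constant. Hence $\nu_s=\nu^x$, and (1) gives $\nu(s)\propto\tilde c(s)h(\mu,\nu^x)$. By (3), the labels $+$ and $-$ have equal mass under $\nu$.

Apply Lemma 6, taking $\mathcal M'$ and $\mu'$ to be the mirror images. The claim for $z(1)\ge\frac12$ follows by symmetry. ∎

### E.2 Proof of Proposition 7

Take states $0,+,-$, start at $0$, and let $\mu=(\frac23,\frac13)$. At state $0$, action 1 leads to $-$ with probability $\frac12$ and otherwise terminates. Action 2 leads to $+$. Both of the states $\pm$ end the episode, so $d^\mu(+)=d^\mu(-)=\gamma/3$.

Let $\Delta_s=Q^\mu(s,1)-Q^\mu(s,2)$. The log-odds of $\nu_s$ are $\ell+\beta\Delta_s$, where $\ell=\log2$ for MPO and $\ell=0$ for PPO. Fix $L>8\ell/\gamma$. Choose positive rewards, first at $\pm$ and then at $0$, such that

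$$
\beta\Delta_0=-\ell,\qquad\beta\Delta_\pm=\pm L-\ell .
$$

The log-odds are then $0,L,-L$. So $\nu$ is unchanged if we exchange both the actions and the states $\pm$. Let $\mathcal M'$ and $\mu'$ be the results of this exchange.

For a blind policy $z$ with $y=z(1)\le\frac12$, the performance difference identity gives

$$
\beta\big(J(z)-J(\mu)\big)=\big(y-\tfrac23\big)\Big[\gamma L\big(1-\tfrac{3y}2\big)-\ell\big(1+\gamma(1-\tfrac y2)\big)\Big]<0,
$$

because the bracket is at least $\gamma L/4-2\ell>0$. In the class $\{\mu,\mu'\}$, the unique optimum is therefore $\mu$ in $\mathcal M$ and $\mu'$ in $\mathcal M'$. They have the same improved policy, so no projection fixes both. ∎

## Appendix F. Operators with a projection

**Proof of Proposition 6.** (a) For $\alpha>1$, substituting the definitions shows that $L_\nu(\pi)$ is a positive multiple, independent of $\pi$, of

$$
\sum_{s,a}d^\mu(s)\mu_s(a)\big(Q^\mu(s,a)+b\big)e^{(1-\alpha)\xi(s,a)} .
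$$

Since $e^{(1-\alpha)\xi}\ge1-(\alpha-1)\xi$, the inequality $L_\nu(\pi)\le L_\nu(\mu)$ implies

$$
\sum_{s,a}d^\mu(s)\mu_s(a)\big(Q^\mu(s,a)+b\big)\xi(s,a)\ge0 .
$$

For $\alpha=1$ the two inequalities are equivalent. The last one is condition (R) in the MDP with values shifted up by $b$, so Lemma 1 applies.

(b) Put $g_s=KL(\mu_s\|\nu_s)-KL(\pi_s\|\nu_s)$. Since $\nu_s\propto\mu_se^{\beta Q_s}$, we have $\beta\langle\pi_s-\mu_s,Q_s\rangle=g_s+KL(\pi_s\|\mu_s)$. Writing $K=\sum_sd^\pi(s)KL(\pi_s\|\mu_s)$, we obtain

$$
\beta\big(J(\pi)-J(\mu)\big)=\sum_sd^\pi(s)g_s+K .
$$

The function $\varphi(x,y)=x\log(x/y)-x+y$ is nonnegative, convex and positively homogeneous, hence subadditive. Let $S=\sum_s\varphi(d^\pi(s),d^\mu(s))$. The occupancies satisfy

$$
d^\pi(s')=d_0(s')+\gamma\sum_{s,a}p(s'|s,a)d^\pi(s)\pi_s(a),
$$

and likewise for $\mu$. Subadditivity gives

$$
S\le\gamma\sum_{s,a}\varphi\big(d^\pi(s)\pi_s(a),\,d^\mu(s)\mu_s(a)\big)=\gamma(S+K),
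$$

so $K\ge S/C$. The minimum of $xg+\varphi(x,y)/C$ over $x>0$ is $y(1-e^{-Cg})/C$. Therefore

$$
\beta\big(J(\pi)-J(\mu)\big)\ge\frac1C\sum_sd^\mu(s)\big(1-e^{-Cg_s}\big).
$$

By the choice of $w$, the right side is a positive multiple of $L_\nu(\mu)-L_\nu(\pi)$. ∎

**Proof of Proposition 4.** Statement 1 implies statement 2 by definition, and statement 3 implies statement 1 by Proposition 6.

Assume statement 2. By Lemma 5, either statement 3 holds, or $f\propto(x+b)^k$ with $k>1$ and $w$ of the form (1). In the second case, Proposition 5 provides two MDPs in which $\mu$ and $\mu'$ are the respective unique optima of $\{\mu,\mu'\}$ and have the same improved policy. This contradicts consistency. ∎
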